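# Exact Output Feedback $\mathcal L_2$ Design for Linear Plants with Sporadic Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear time-invariant plant with continuous-time actuation, whose output is transmitted without noise or delay at intervals in a range $[T_1,T_2]$, $T_1>0$. Let $\gamma^\star$ be the infimal $\mathcal L_2$ gain over all causal controllers that are internally $\mathcal L_2$ stabilizing, uniformly in the transmission times. These controllers may be nonlinear and may know the times in advance. We give a family of finite linear matrix inequalities (LMIs), indexed by a memory $N$ and a grid size, some member of which is feasible if and only if $\gamma>\gamma^\star$. A solution yields a plant-order hybrid controller with constant flow matrices, whose reset gain is selected from a finite table by the last $N$ transmission intervals. For $N=0$ the controller has the architecture of Merco, Ferrante, Sanfelice and Pisu, and on a fine enough grid the LMIs are feasible whenever their nonconvex design conditions are. Finiteness of $\gamma^\star$ is characterized through the eigenvectors of the plant. Finally, for $T_1<T_2$ and each $n\ge2$, we exhibit a plant of order $n$ that is uniformly exponentially stabilized with memory $n-1$, but by no linear controller, of any order, with memory $n-2$.

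## I. Introduction

### A. Background

When sensor data travel over a shared network, the controller receives them at irregular times, and often only bounds on the gaps are known. Disturbance attenuation in this setting has mostly been treated through sufficient conditions; see the survey [2].

The input-delay approach gives LMIs for $\mathcal H_\infty$ output feedback [3]. The impulsive approach uses quadratic Lyapunov functions that depend on a clock [4], [5], [6]. In particular, Holicki and Scherer [6] characterize when a clock-dependent linear controller admits such a function, and give sufficient conditions for controllers with constant matrices. The recent design in [7] covers the timing variation by a norm-bounded uncertainty.

Merco, Ferrante, Sanfelice and Pisu [1] design a linear controller jointly with a holding device that is reset to each new measurement. Their main result [1, Theorem 2] is a sufficient condition for exponential stability with a prescribed $\mathcal L_2$ gain. It contains a nonconvex equality $FF_i=I$ and a scalar that requires a line search. When the search fails, nothing follows about the control problem.

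Exact results exist for neighboring problems. For one given sampling sequence, under regularity assumptions, Riccati equations with jumps solve the $\mathcal H_\infty$ problem [8], [9]. They give one test per sequence, and the gains are obtained by integrating a Riccati equation along that sequence. Mirkin [10] solves the problem for all sequences when the sensor may filter the output continuously before transmitting, which is not possible in the setup of [1]. For discrete-time systems with finitely many modes, Lee and Dullerud [11] and Essick, Lee and Dullerud [12] give exact LMI hierarchies for linear controllers that depend on finitely many modes of the switching path.

### B. Contribution

We replace the sufficient condition of [1] by a necessary and sufficient one. Throughout, the plant is linear and known, actuation is continuous, and measurements are exact and undelayed.

- **Exact convex design (Theorem 2).** A member of an explicit family of finite LMIs is feasible if and only if $\gamma$ exceeds the infimal gain $\gamma^\star$ over all causal, uniformly internally stabilizing controllers. The resulting controller has the order of the plant, and only its reset gain is scheduled. No assumption on the zeros of the plant or on a control penalty is needed.
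- **Convexification of [1] (Theorem 3).** On a fine enough grid, the LMIs without memory are feasible whenever the quadratic conditions of [1] hold. They return a controller with the same architecture and lower order, and involve no nonconvex constraint. The inclusion is strict (Section V).
- **Solvability (Theorem 4).** An eigenvector condition characterizes $\gamma^\star<\infty$.
- **Need for memory (Theorem 5).** If $T_1<T_2$, some plants of order $n$ require a linear controller to remember $n-1$ intervals. Hence there are solvable problems on which every controller of the classes in [1] and [6] fails, whatever its order.

Several ingredients are borrowed. The controller flows as the central $\mathcal H_\infty$ controller [13] and jumps as the observer in [14]. Indexing Lyapunov matrices by recent history comes from [11], and piecewise affine dependence on a clock from [15]. To our knowledge, what is new is that finite LMIs and constant flow matrices lose nothing, over a continuum of interval lengths and against nonlinear controllers, together with the last three items above.

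Section II states the problem. Section III derives necessary conditions, and Section IV turns them into a design. Section V treats two examples.

### C. Notation

We write $\operatorname{He}(Z)=Z+Z^\top$ and $|v|_R^2=v^\top Rv$. The symbol $\bullet$ stands for a block determined by symmetry. The Euclidean norm and its induced matrix norm are $|\cdot|$, and $\|\cdot\|$ is the $\mathcal L_2$ norm, taken on $[0,\infty)$ unless an interval is indicated.

## II. Problem Statement and Solution Outline

### A. System Description

The plant is
$$\dot x=Ax+Bu+Wd,\qquad y=Cx,\qquad y_o=C_ox+D_ou, \tag{1}$$
with $x\in\mathbb R^n$ and $y\in\mathbb R^{n_y}$. The plant of [1] is the case $D_o=0$. After deleting redundant measurements, $C$ has full row rank. Given $0<T_1\le T_2$, the output $y$ is received only along an *admissible sequence*, meaning that
$$0\le t_1\le T_2,\qquad h_k:=t_k-t_{k-1}\in[T_1,T_2]\quad(k\ge2). \tag{2}$$

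**Problem 1** ([1]). Given $\gamma>0$, find a controller such that, with constants independent of the admissible sequence:

- (P1) for $d=0$, the set where the plant and controller states vanish is globally exponentially stable (timers and logic variables need only stay bounded);
- (P2) $\|y_o\|\le\gamma\|d\|$ up to an additive constant times the initial distance to that set.

The controllers of [1] have the form
$$\dot x_c=A_cx_c+B_c\hat y,\quad \dot{\hat y}=H\hat y+Ex_c,\quad u=C_cx_c+D_c\hat y,\quad \hat y(t_k^+)=y(t_k). \tag{3}$$

Our benchmark is a much larger class. For a given admissible sequence, a *causal controller* is any rule that fixes a square integrable $u$ on $[0,t_1)$, and assigns a square integrable $u$ on $[t_k,t_{k+1})$ to each record $y(t_1),\dots,y(t_k)$. The rule need not be linear, continuous or finite dimensional, and it may depend on the whole sequence.

**Definition 1.** A level $\gamma_0\ge0$ is *attainable* if there is $c_0$ such that, for each admissible sequence, some causal controller gives
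$$\|y_o\|\le c_0|x(0)|+\gamma_0\|d\|,\qquad \|x\|+\|u\|\le c_0\big(|x(0)|+\|d\|\big) \tag{4}$$
for all $x(0)$ and all $d\in\mathcal L_2$. The infimum of the attainable levels is $\gamma^\star\in[0,\infty]$.

The second inequality in (4) is our notion of internal stability. By variation of constants, it holds for every linear controller with bounded coefficients that is uniformly exponentially stabilizing and starts at zero. In particular, if (3) solves Problem 1, then $\gamma\ge\gamma^\star$.

### B. Outline of the Proposed Solution

Fix integers $N\ge0$ and $m\ge1$, and set
$$\Delta=T_2/m,\qquad \mathcal I=\{a\in\{1,\dots,m\}:a\Delta\ge T_1\},\qquad \mathcal Q=\mathcal I^N .$$
An interval of length $h$ has the label $\lceil h/\Delta\rceil\in\mathcal I$. The controller stores the last $N$ labels in a word $q\in\mathcal Q$. The word $\nu(q,a)$ is obtained by appending $a$ to $q$ and dropping the oldest label. If $N=0$, then $\mathcal Q$ contains only the empty word.

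With $q_k$ the word after the $k$th transmission, the controller is
$$\dot{\hat x}=F\hat x,\qquad u=K\hat x,\qquad \hat x(t_k^+)=\hat x(t_k)+L_{q_k}\big(y(t_k)-C\hat x(t_k)\big), \tag{5}$$
where $\hat x\in\mathbb R^n$ and $CL_q=I$ for all $q$.

For $N=0$ no clock is needed, and (5) is a controller of the form (3). Indeed, take $U\in\mathbb R^{(n-n_y)\times n}$ of full row rank with $UL=0$. Then $(x_c,\hat y)=(U\hat x,C\hat x)$ is a change of coordinates, and the jump reads $x_c^+=x_c$, $\hat y^+=y$.

### C. Hybrid Modeling

Let $\xi=x-\hat x$. Let $s\ge0$ be the time since the last transmission and $\tau\ge0$ the time until the next, so that $s+\tau\in[T_1,T_2]$. In the framework of [16], the closed loop flows according to (1) and (5), with $\dot q=0$, $\dot s=1$ and $\dot\tau=-1$. When $\tau=0$ it jumps according to
$$q^+=\nu(q,\lceil s/\Delta\rceil),\quad x^+=x,\quad \xi^+=(I-L_{q^+}C)\xi,\quad s^+=0,\quad \tau^+\in[T_1,T_2]. \tag{6}$$

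Every admissible sequence is generated from $\tau=t_1$ and $s=T_2-t_1$. This just means that the controller gives the first interval the label $m$. The initial word is arbitrary. Maximal solutions are complete and make at most $1+t/T_1$ jumps up to time $t$. Exponential decay in $t$ is therefore equivalent to exponential decay in hybrid time, the notion used in [1].

## III. Performance Analysis

### A. A Condition on Silent Trajectories

For $\epsilon,\gamma>0$ and symmetric $P$, let $R=D_o^\top D_o+\epsilon I$ and
$$\begin{aligned}
w_{\epsilon,\gamma}(x,u,d)&=|C_ox+D_ou|^2+\epsilon|x|^2+\epsilon|u|^2-\gamma^2|d|^2,\\
K_P&=-R^{-1}(B^\top P+D_o^\top C_o),\\
\mathcal R_{\epsilon,\gamma}(P)&=\operatorname{He}(PA)+C_o^\top C_o+\epsilon I+\gamma^{-2}PWW^\top P-K_P^\top RK_P .
\end{aligned}\tag{7}$$
Completing squares gives
$$2x^\top P(Ax+Bu+Wd)+w_{\epsilon,\gamma}=x^\top\mathcal R_{\epsilon,\gamma}(P)x+|u-K_Px|_R^2-\gamma^2|d-\gamma^{-2}W^\top Px|^2. \tag{8}$$
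The next lemma collects standard facts from linear-quadratic games [9]. A proof is included in Appendix A.

**Lemma 1.** Let $\Pi$ be the maximal solution of $\dot\Pi=\mathcal R_{\epsilon,\gamma}(\Pi)$, $\Pi(0)=0$.

(a) If $\Pi$ is defined on $[0,T]$ and $d(t)=\gamma^{-2}W^\top\Pi(T-t)x(t)$, then every square integrable $u$ gives $\int_0^Tw_{\epsilon,\gamma}\,dt\ge x(0)^\top\Pi(T)x(0)$.

(b) If $\Pi$ is bounded above, then it is defined on $[0,\infty)$ and increases to some $P\succ0$ with $\mathcal R_{\epsilon,\gamma}(P)=0$.

(c) If $\bar P\succeq0$ and $\mathcal R_{\epsilon,\gamma}(\bar P)\preceq0$, then $\Pi\preceq\bar P$.

Call a pair $(x,d)$ on $[0,t]$ *silent* if $\dot x=Ax+Wd$ and, for some admissible sequence, $Cx(t_k)=0$ whenever $t_k<t$. No controller can distinguish a silent trajectory from rest.

**Property 1** (at level $\gamma_1>0$). There are $\epsilon,c>0$ and $P\succ0$ such that $\mathcal R_{\epsilon,\gamma_1}(P)\preceq0$ and, for every $t\ge0$ and every silent pair on $[0,t]$,
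$$x(t)^\top Px(t)+\int_0^tw_{\epsilon,\gamma_1}(x,0,d)\le c|x(0)|^2. \tag{9}$$

**Theorem 1.** Property 1 holds at every level $\gamma_1>\gamma^\star$.

The proof is in Appendix A. Inequality (9) is a variational form, uniform in the sequence, of the filtering and coupling conditions in [8], [9].

### B. Quadratic Analysis Conditions

Property 1 involves arbitrarily long histories. We now replace it by conditions involving only $N$ intervals. Define
$$\mathcal M_\gamma(X,X')=\begin{bmatrix}X'+\operatorname{He}(XA)+C_o^\top C_o&XW\\ \bullet&-\gamma^2I\end{bmatrix},$$
and consider the state feedback inequality
$$\begin{bmatrix}\operatorname{He}(AY+BM)&W&(C_oY+D_oM)^\top\\ \bullet&-\gamma^2I&0\\ \bullet&\bullet&-I\end{bmatrix}\prec0. \tag{10}$$
For $Y\succ0$ and $\bar K=MY^{-1}$, a congruence and a Schur complement show that (10) is equivalent to negative definiteness of
$$2x^\top Y^{-1}\big((A+B\bar K)x+Wd\big)+|(C_o+D_o\bar K)x|^2-\gamma^2|d|^2. \tag{11}$$
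Both (11) and the quadratic form of $\mathcal M_\gamma$ equal $-\gamma^2|d|^2$ at $x=0$. Each is therefore negative definite once it is bounded above by $-\theta|x|^2$ for some $\theta>0$. In particular, by (8), if $P\succ0$ and $\mathcal R_{\epsilon,\gamma_1}(P)\preceq0$ with $\gamma_1\le\gamma$, then $Y=P^{-1}$ and $M=K_PY$ solve (10).

**Property 2** (with memory $N$, at level $\gamma$). There are $Y\succ0$ and $M$ solving (10), a scalar $\rho$, and symmetric matrix functions $G(\mathbf h)$ and $X(\mathbf h,s)$, with $G$, $X$ and $\partial_sX$ continuous, such that
$$X(\mathbf h,s)\succ Y^{-1},\qquad G(\mathbf h)\succ Y^{-1}, \tag{12a}$$
$$\mathcal M_\gamma\big(X(\mathbf h,s),\partial_sX(\mathbf h,s)\big)\prec0, \tag{12b}$$
$$G(\mathbf h')\prec X(\mathbf h,h), \tag{12c}$$
$$X(\mathbf h,0)\prec G(\mathbf h)+\rho C^\top C \tag{12d}$$
for all $\mathbf h\in[T_1,T_2]^N$, $s\in[0,T_2]$ and $h\in[T_1,T_2]$. Here $\mathbf h'=(h_2,\dots,h_N,h)$, and both tuples are empty if $N=0$.

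**Proposition 1.** Let Property 1 hold at level $\gamma_1$, and let $\gamma_1<\gamma_2<\gamma$. Put $\mu=\min\{\epsilon,\gamma^2-\gamma_2^2\}$ and $\beta=1+T_2(2|A|+|W|)$. Then Property 2 holds at level $\gamma$ for every memory
$$N\ge\frac{4\beta(c+1)}{\mu T_1}.$$

*Proof.* Take $Y=P^{-1}$ and $M=K_PY$, which solve (10). A *window* consists of an integer $0\le j\le N-1$, lengths $h_1,\dots,h_j\in[T_1,T_2]$, and $s\in[0,T_2]$. Put $\sigma_0=0$, $\sigma_l=h_1+\dots+h_l$ and $t=\sigma_j+s$. For a solution of $\dot x=Ax+Wd$ on $[0,t]$, let
$$J=(c+1)|x(0)|^2+\rho\sum_{l=0}^j|Cx(\sigma_l)|^2-\int_0^tw_{\epsilon,\gamma_2}(x,0,d).$$

**Step 1: one penalty serves all windows.** We claim that, for some $\rho>0$,
$$J>x(t)^\top Px(t)\quad\text{for every window and every }(x(0),d)\ne0. \tag{13}$$
Otherwise there are $\rho_i\to\infty$, windows with end times $t^i$, and pairs $(x_i,d_i)$ that violate (13) and satisfy $|x_i(0)|^2+\|d_i\|^2=1$. Extend $d_i$ by zero to $[0,NT_2]$. Along a subsequence, $j$ is constant, the windows converge, $x_i(0)$ converges, and $d_i\to d$ weakly. Then $x_i\to x$ uniformly.

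The penalty terms stay bounded, so $Cx(\sigma_l)=0$ for all $l$. Hence the limit pair is silent, for any admissible sequence that starts with $\sigma_0,\dots,\sigma_j,\sigma_j+T_2$. Dropping the penalty gives
$$0\ge\min\{1,\gamma_2^2-\gamma_1^2\}+\Big[c|x_i(0)|^2-\int_0^{t^i}w_{\epsilon,\gamma_1}(x_i,0,d_i)-x_i(t^i)^\top Px_i(t^i)\Big].$$
By weak lower semicontinuity of $\|d\|^2$ and (9), the lower limit of the bracket is nonnegative. This contradiction proves (13).

**Step 2: Riccati solutions on windows.** Solve
$$\dot Z+\operatorname{He}(ZA)+C_o^\top C_o+\epsilon I+\gamma_2^{-2}ZWW^\top Z=0 \tag{14}$$
from $Z(0)=(c+1)I+\rho C^\top C$, adding $\rho C^\top C$ to $Z$ at each of $\sigma_1,\dots,\sigma_j$. As long as $Z$ exists, differentiating $x^\top Zx$ gives
$$J=x(t)^\top Z(t)x(t)+\gamma_2^2\int_0^t|d-\gamma_2^{-2}W^\top Zx|^2. \tag{15}$$
Choose $d=\gamma_2^{-2}W^\top Zx$ and solve for $x$ backward from any $x(t)\neq0$. Then (13) and (15) give $Z(t)\succ P$. Since $\dot Z\preceq-\operatorname{He}(ZA)$ between jumps, $Z$ is also bounded above. It therefore exists on every window.

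Denote its final value by $Z_j(h_1,\dots,h_j;s)$. This function and its $s$-derivative are continuous, and
$$Z_{j+1}(h_1,\dots,h_{j+1};0)=Z_j(h_1,\dots,h_j;h_{j+1})+\rho C^\top C. \tag{16}$$
Moreover, (14) gives
$$\mathcal M_\gamma(Z_j,\partial_sZ_j)\preceq-\operatorname{diag}\big(\epsilon I,(\gamma^2-\gamma_2^2)I\big)\preceq-\mu I .$$

**Step 3: averaging over the start of the window.** Let $\kappa=\mu/(2\beta)$ and define
$$\begin{aligned}
\bar Z(g_1,\dots,g_{N-1};s)&=\frac1N\sum_{j=0}^{N-1}Z_j(g_{N-j},\dots,g_{N-1};s),\\
X(\mathbf h,s)&=\bar Z(h_2,\dots,h_N;s)+\kappa sI,\\
G(\mathbf h)&=\bar Z(h_1,\dots,h_{N-1};h_N)+\tfrac12\kappa T_1I .
\end{aligned}$$
Condition (12a) follows from $Z_j\succ P$. The map $\mathcal M_\gamma$ is affine, and the term $\kappa sI$ changes it by at most $\kappa\beta=\mu/2$ in norm. This gives (12b). Next, $X(\mathbf h,h)-G(\mathbf h')=\kappa(h-T_1/2)I\succ0$, which is (12c). Finally, (16) yields
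$$X(\mathbf h,0)=\bar Z(h_1,\dots,h_{N-1};h_N)+\rho C^\top C+\frac1N\Big((c+1)I-Z_{N-1}(h_1,\dots,h_{N-1};h_N)\Big).$$
Since $Z_{N-1}\succ0$ and $(c+1)/N\le\kappa T_1/2$, we obtain (12d). ∎

**Remark 1.** The penalty $\rho$ may grow with $N$, but $\kappa$ and the averaging error $(c+1)/N$ do not depend on $\rho$. No convergence or forgetting property of the Riccati equation is needed, which is why no regularity assumption appears.

## IV. Controller Design

### A. LMI Design Conditions

The system $\mathsf L(N,m,\gamma)$ has as unknowns a matrix $M$, a scalar $\rho$, and symmetric $n\times n$ matrices $Y$, $G_q$ and $X_{q,i}$, for $q\in\mathcal Q$ and $0\le i\le m$. It consists of (10) and, for all $q\in\mathcal Q$,
$$\begin{bmatrix}Y&I\\ I&X_{q,i}\end{bmatrix}\succ0\quad(0\le i\le m),\qquad\begin{bmatrix}Y&I\\ I&G_q\end{bmatrix}\succ0, \tag{17a}$$
$$\mathcal M_\gamma\Big(X_{q,j},\frac{X_{q,i}-X_{q,i-1}}\Delta\Big)\prec0\qquad(1\le i\le m,\ j\in\{i-1,i\}), \tag{17b}$$
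$$G_{\nu(q,a)}\prec X_{q,j}\qquad(a\in\mathcal I,\ j\in\{a-1,a\}), \tag{17c}$$
$$X_{q,0}\prec G_q+\rho C^\top C. \tag{17d}$$
These are finitely many LMIs, affine jointly in the unknowns and in $\gamma^2$. Let $\gamma_{N,m}$ be the infimum of the feasible levels. A solution with memory $N$ gives one with memory $N+1$ by ignoring the oldest label.

**Lemma 2.** Property 2 implies that $\mathsf L(N,m,\gamma)$ is feasible for all large $m$.

*Proof.* Put $X_{q,i}=X(\Delta q,i\Delta)$ and $G_q=G(\Delta q)$. Then (17a) and (17d) hold. By compactness, (12b) and (12c) hold with a uniform margin. As $m\to\infty$, the differences $X_{q,i}-X_{q,i-1}$ tend to zero and the difference quotients approach $\partial_sX$, uniformly in $q$ and $i$. This gives (17b) and (17c). ∎

**Theorem 2.** For the plant (1), $0<T_1\le T_2$ and $\gamma>0$, the following are equivalent:

1. $\gamma>\gamma^\star$;
2. Property 1 holds at some level $\gamma_1<\gamma$;
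3. $\mathsf L(N,m,\gamma)$ is feasible for all sufficiently large $N$ and $m$;
4. $\mathsf L(N,m,\gamma)$ is feasible for some $N$ and $m$;
5. a controller of the form (5) solves Problem 1 with a gain smaller than $\gamma$.

In particular, $\gamma_{N,m}\ge\gamma^\star$, and $\gamma_{N,m}\to\gamma^\star$ as $N,m\to\infty$.

Moreover, for any solution of $\mathsf L(N,m,\gamma)$ there are $\gamma_1\in(0,\gamma)$ and $\epsilon>0$ such that, for all indices in (17b),
$$\mathcal R_{\epsilon,\gamma_1}(Y^{-1})\preceq0,\qquad \mathcal M_{\gamma_1}\Big(X_{q,j},\frac{X_{q,i}-X_{q,i-1}}\Delta\Big)\preceq-\operatorname{diag}(2\epsilon I,0). \tag{18}$$
Let $P$ be the limit in Lemma 1(b) for $(\epsilon,\gamma_1)$. Then (5) solves Problem 1 with gain $\gamma_1$ for
$$\begin{gathered}K=K_P,\qquad F=A+\gamma_1^{-2}WW^\top P+BK,\\ L_q=(G_q-P)^{-1}C^\top\big(C(G_q-P)^{-1}C^\top\big)^{-1}.\end{gathered}\tag{19}$$

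*Proof.* Theorem 1 gives 1 ⇒ 2. Proposition 1, Lemma 2 and monotonicity in $N$ give 2 ⇒ 3. The implication 3 ⇒ 4 is trivial, and 5 ⇒ 1 was noted after Definition 1. It remains to prove the last assertion, which gives 4 ⇒ 5.

**Preliminary step.** Inequalities (10) and (17b) are strict, so they persist at some level $\gamma_1<\gamma$. For small $\epsilon$, the second inequality in (18) then holds, and (11) gives
$$2x^\top Y^{-1}\big((A+B\bar K)x+Wd\big)+w_{\epsilon,\gamma_1}(x,\bar Kx,d)\le0 .$$
Taking $d=\gamma_1^{-2}W^\top Y^{-1}x$ and using (8) gives the first inequality in (18). By Lemma 1, $\mathcal R_{\epsilon,\gamma_1}(P)=0$ and $0\prec P\preceq Y^{-1}$.

Let $X_q(s)$ be the piecewise affine function with $X_q(i\Delta)=X_{q,i}$. By (17a), $X_q(s)\succ P$ and $G_q\succ P$. Hence (19) is well defined, and
$$V=x^\top Px+\xi^\top\big(X_q(s)-P\big)\xi$$
lies between two positive multiples of $|x|^2+|\xi|^2$. We abbreviate $w=w_{\epsilon,\gamma_1}$.

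**Flows.** Put $d'=d-\gamma_1^{-2}W^\top P\hat x$. Then $\dot\xi=A\xi+Wd'$, and
$$u-Kx=-K\xi,\qquad d-\gamma_1^{-2}W^\top Px=d'-\gamma_1^{-2}W^\top P\xi .$$
Identity (8) therefore has the same right-hand side at $(x,u,d)$ as at $(\xi,0,d')$. That is,
$$\frac d{dt}x^\top Px+w(x,u,d)=\frac d{dt}\xi^\top P\xi+w(\xi,0,d').$$
The second inequality in (18) extends to each grid cell by convex combination. It gives, almost everywhere,
$$\frac d{dt}\xi^\top X_q(s)\xi+w(\xi,0,d')\le-\epsilon|\xi|^2 .$$
Combining the last two relations,
$$\dot V\le-|y_o|^2-\epsilon\big(|x|^2+|u|^2+|\xi|^2\big)+\gamma_1^2|d|^2. \tag{20}$$

**Jumps.** Let $a=\lceil s/\Delta\rceil$ and $q'=\nu(q,a)$. The matrix $I-L_{q'}C$ is the projection onto $\ker C$ that is orthogonal for the inner product defined by $G_{q'}-P$. Using in turn (17d) with $C\xi^+=0$, this orthogonality, and (17c) with $s\in[(a-1)\Delta,a\Delta]$, we get
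$$|\xi^+|^2_{X_{q',0}-P}\le|\xi^+|^2_{G_{q'}-P}\le|\xi|^2_{G_{q'}-P}\le|\xi|^2_{X_q(s)-P}.$$
Thus $V$ does not increase at jumps.

For $d=0$, inequality (20) makes $V$ decay exponentially, which is (P1). For general $d$, integration gives $\|y_o\|^2\le V(0)+\gamma_1^2\|d\|^2$, which is (P2). ∎

**Remark 2.** It is essential that $P$ solves the Riccati *equation*. With $Y^{-1}$ in its place, the slack $\mathcal R_{\epsilon,\gamma_1}(Y^{-1})$ would leave a cross term between $x$ and $\xi$ in (20). The usual way to cancel that term makes $F$ depend on $s$ and $q$.

### B. Designs with Little or No Memory

Suppose the hypotheses of [1, Theorem 2] hold, or more generally those of [1, Proposition 1] for a controller of any order. The proof of [1, Theorem 1] then provides a controller (3), matrices $P_1,P_2\succ0$, and $\delta,\theta>0$ with the following property. With $\bar x=(x,x_c)$ and $\eta=Cx-\hat y$, the function $\mathscr V=\bar x^\top P_1\bar x+e^{\delta\tau}\eta^\top P_2\eta$ satisfies
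$$\dot{\mathscr V}+|y_o|^2-\gamma^2|d|^2\le-\theta|(\bar x,\eta)|^2 \tag{21}$$
along flows, for all $\bar x$, $\eta$, $d$ and $\tau\in[0,T_2]$. (The matrix $\mathbb H$ of [1] is to be read as $H-C_pB_pD_c$, the sign that follows from (3) and that its design formulas use.)

**Theorem 3.** If (21) holds for some controller (3) of any order, then $\mathsf L(0,m,\gamma)$ is feasible for all large $m$. Consequently, a controller (3) with $\dim x_c=n-n_y$ solves Problem 1 with a gain smaller than $\gamma$.

*Proof.* We verify Property 2 with $N=0$. As in [17], let $X_0$ and $Y$ be the upper left $n\times n$ blocks of $P_1$ and $P_1^{-1}$. Then $X_0\succeq Y^{-1}$.

Evaluate (21) at $\eta=0$ and $\bar x=P_1^{-1}(Y^{-1}x,0)$, whose first block is $x$. There $u=\bar Kx$ for some matrix $\bar K$, and the left side of (21) equals (11). So (10) holds with $M=\bar KY$. Multiplying $Y$ and $M$ by a number slightly larger than one preserves (10) and makes $X_0\succ Y^{-1}$.

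Now evaluate (21) at $x_c=0$, $\hat y=0$ and $\tau=T_2-s$. There $u$, $\dot x_c$ and $\dot{\hat y}$ vanish, and $\eta=Cx$. Hence
$$\mathcal M_\gamma(\tilde X,\partial_s\tilde X)\prec0\quad\text{on }[0,T_2],\qquad\tilde X(s)=X_0+e^{\delta(T_2-s)}C^\top P_2C. \tag{22}$$
Take $X(s)=\tilde X(s)+\kappa sI$, $G=X_0+\frac12\kappa T_1I$ and $\rho=e^{\delta T_2}|P_2|$. For small $\kappa>0$ these satisfy (12). Lemma 2, Theorem 2 and the change of coordinates in Section II-B finish the proof. ∎

When at most one state is unmeasured, the limit in $N$ is unnecessary.

**Corollary 1.** If $r:=n-n_y\le1$, then $\gamma_{N,m}=\gamma_{r,m}$ for all $N\ge r$, so $\gamma_{r,m}\to\gamma^\star$ as $m\to\infty$.

*Proof.* Take a solution with memory $N\ge r$. If $r=0$, keep the matrices $X_{q,i}$ of any one word. Put $G=Y^{-1}+\theta I$ with $\theta>0$ small, and take $\rho$ large.

If $r=1$, let $v$ span $\ker C$ and let $p\in\mathcal Q$ minimize $v^\top X_{q,0}v$. For $a\in\mathcal I$, define $X'_{a,i}=X_{p,i}$ and $G'_a=G_{\nu(p,a)}$. These inherit (17a)–(17c). Also
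$$v^\top X_{p,0}v\le v^\top X_{\nu(p,a),0}v<v^\top G'_av,$$
so Finsler's lemma gives (17d) for large $\rho$. ∎

### C. Solvability and the Need for Memory

For $\alpha\ge0$, let $E_\alpha$ be the space of real vectors that are sums of eigenvectors of $A$ whose eigenvalues have real part $\alpha$.

**Theorem 4.** We have $\gamma^\star<\infty$ if and only if $(A,B)$ is stabilizable and

**(D)** there are no $\alpha\ge0$, nonzero $v\in E_\alpha$ and admissible sequence such that $Ce^{At_k}v=0$ for all $k$.

If $(A,C)$ is detectable, the following also hold.

(a) Condition (D) is satisfied if $|\operatorname{Im}\lambda|\,T_2<\pi$ for every eigenvalue $\lambda$ of $A$ with $\operatorname{Re}\lambda\ge0$.

(b) Suppose that the eigenvalues in the closed right half-plane are simple, and that two of them have the same real part only if they are conjugate. Then (D) fails if and only if there is an eigenvalue $\alpha+\mathrm i\omega$, with $\alpha\ge0$, $\omega>0$ and eigenvector $z$, such that $Cz$ is a complex multiple of a real vector and $[T_1,T_2]$ contains an integer multiple of $\pi/\omega$.

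The proof is in Appendix B. Part (b) extends the classical criterion for pathological periodic sampling [18]: under its hypotheses, irregular timing creates no obstruction beyond the pathological periods in $[T_1,T_2]$. Part (a) is related to the density conditions for observability in [19].

A *linear controller with memory $N$* has a state $\zeta$ of any finite dimension and the form
$$\begin{gathered}\dot\zeta=\mathsf F(t-t_k,\mathbf h_k)\zeta,\qquad u=\mathsf K(t-t_k,\mathbf h_k)\zeta\qquad\text{on }(t_k,t_{k+1}),\\ \zeta(t_k^+)=\mathsf J(\mathbf h_k)\zeta(t_k)+\mathsf L(\mathbf h_k)y(t_k),\end{gathered}$$
where $\mathbf h_k=(h_{k-N+1},\dots,h_k)$. The coefficients are bounded and measurable, and otherwise arbitrary. The controllers (3) have memory $0$. The clock-dependent controllers of [6], applied to (1), have memory $1$. *Uniform exponential stability* means that one exponential bound holds for $d=0$, from every state at every transmission time of every admissible sequence.

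**Theorem 5.** Let $n\ge2$ and $T_1<T_2$. Let $A$ be the $n\times n$ upper Jordan block with real eigenvalue $\alpha$, where
$$e^{\alpha T_1}\ge\frac{2(n-1)T_2}{T_2-T_1},$$
and let $B=[0\ \cdots\ 0\ \,1]^\top$ and $C=[1\ \,0\ \cdots\ 0]$. Then:

(a) no linear controller with memory $n-2$ makes the closed loop uniformly exponentially stable;

(b) a controller (5) with $N=n-1$ does.

The proof is in Appendix C. For these plants $\gamma^\star<\infty$ by Theorem 4(a), whereas $\gamma_{N,m}=\infty$ for all $N\le n-2$ and all $m$. Hence no fixed memory can serve all plants in Theorem 2.

### D. An SDP-based Design Algorithm

**Algorithm 1.** The inputs are the plant, $T_1$, $T_2$ and $\gamma$.

1. For $l=0,1,2,\dots$, test $\mathsf L(l,2^l,\gamma)$, and stop at the first feasible system.
2. Choose $\gamma_1$ and $\epsilon$ satisfying (18), and compute $P$ as in Lemma 1.
3. Return the controller (19).

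With exact feasibility tests, the algorithm terminates if and only if $\gamma>\gamma^\star$. To keep the architecture (3), fix $N=0$ and increase only $m$.

**Remark 3.** The number of unknown matrices is of order $m|\mathcal I|^N$, so large memories are expensive. Infeasibility of a single system does not prove $\gamma\le\gamma^\star$. We do not claim that the infimum $\gamma^\star$ is attained, nor that the LMIs with $N=0$ are necessary for the existence of a controller (3).

## V. Examples

Both examples are worked out analytically.

**An integrator.** Let $\dot x=u+d$ and $y=y_o=x$. Take $t_1=T_2$ and the silent trajectory $x(t)=\sin(\pi t/2T_2)$ on $[0,T_2]$, with $d=\dot x$. It shows that $\gamma^\star\ge2T_2/\pi$.

Conversely, let $\gamma>\gamma_1>2T_2/\pi$. For small $\theta>0$, the function $X(s)=\gamma_1\cot((s+\theta)/\gamma_1)$ is positive on $[0,T_2]$ and satisfies (12b). Inequality (10) reads $2M+\gamma^{-2}+Y^2<0$, so $Y$ can be arbitrarily large. Thus Property 2 holds with $N=0$, and $\gamma^\star=2T_2/\pi$ is approached within the architecture (3).

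Now suppose the conditions of [1] hold. By (22), $p(s)=P_2e^{\delta(T_2-s)}$ satisfies $p^2/\gamma^2-\delta p+1<0$ on $[0,T_2]$. Write $\delta\gamma=2\cosh\vartheta$ with $\vartheta>0$. The roots of this quadratic are $\gamma e^{\pm\vartheta}$, so $\delta T_2<2\vartheta$. Therefore
$$T_2/\gamma<\vartheta/\cosh\vartheta\le1/\sqrt2 .$$
The conditions of [1] thus require $\gamma>\sqrt2\,T_2$, more than $2.2$ times the optimum.

**The unicycle of [1].** The plant is
$$\dot x_1=x_2,\quad\dot x_2=-bx_2+u+d,\quad\dot x_3=x_1,\quad y=(x_1,x_3),\quad y_o=x_3,$$
with $b=0.01$. We show that $\mathsf L(0,m,0.3\,T_2^3)$ is feasible for large $m$, for all $0<T_1\le T_2$. Rescaling time and the states reduces this to $T_2=1$ and $\gamma=0.3$, with $b>0$ arbitrary.

Let $\phi(s)=(1-e^{-bs})/b$, and define $z=\ell^\top x:=x_2+bx_1-x_1/\phi(1)$. Suppose that $u=0$ and $Cx(0)=0$. Then
$$z(h)=\psi(h)z(0)+\int_0^h\psi(h-s)d(s)\,ds,\qquad\psi=1-\phi/\phi(1),$$
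and $0\le\psi(s)\le1-s$ on $[0,1]$ by concavity of $\phi$. The same formula gives $x_3(h)$, with $\psi$ replaced by $\int_0^s\phi\in[0,s^2/2]$. Put $\mathcal E=z(0)^2+\int_0^hd^2$. For $h\in[0,1]$, the Cauchy–Schwarz inequality gives
$$z(h)^2\le\Big(1-h+\frac{h^3}3\Big)\mathcal E\le\Big(1-\frac{2h}3\Big)\mathcal E,\qquad\int_0^hx_3^2\le\Big(\frac{h^5}{20}+\frac{h^6}{120}\Big)\mathcal E\le\frac{7h}{120}\mathcal E .$$
Hence $\gamma^2\mathcal E-\int_0^hx_3^2$ is at least $19\mathcal E/600$, and also at least $\gamma^2z(h)^2+h\mathcal E/600$.

Now allow any $x(0)$, and set
$$J=\gamma^2z(0)^2+\rho|Cx(0)|^2-\int_0^hw_{\epsilon,\gamma}(x,0,d).$$
Take $\rho$ large and $\epsilon$ small. By Young's inequality, every nonzero $(x(0),d)$ gives $J>0$ for $h\in[0,1]$, and $J>\gamma^2z(h)^2$ for $h\in[T_1,1]$.

Let $X$ solve (14) at level $\gamma$ from $X(0)=\gamma^2\ell\ell^\top+\rho C^\top C$. As in Step 2 of Proposition 1, $X$ exists and is positive definite on $[0,1]$, and $X\succ\gamma^2\ell\ell^\top$ on $[T_1,1]$. So (12b)–(12d) hold with $G=\gamma^2\ell\ell^\top+\theta I$ and $\theta>0$ small.

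It remains to solve (10) with $Y^{-1}$ small enough for (12a). Since $B=W$, the equation $\mathcal R_{\varepsilon,\gamma}(P)=0$ is the regulator Riccati equation for the cost
$$\int_0^\infty x_3^2+\varepsilon|x|^2+(\varepsilon^{-1}-\gamma^{-2})^{-1}u^2 .$$
The function $x_3(\cdot)$ can be prescribed freely, apart from its value and first two derivatives at $0$. Any state can therefore be steered to the origin with $\|x_3\|$ arbitrarily small. Hence the stabilizing solution $P\succ0$ tends to zero with $\varepsilon$, and $Y=P^{-1}$ has the required size.

Thus a controller (3) with scalar $x_c$ achieves $\gamma=0.3$ at $T_2=1$, and a finite gain for every $T_2$. The design reported in [1] has $\gamma=10$ at $T_2=1$, and feasibility is reported there up to $T_2=1.6$. Those computations included pole constraints, whereas our bound allows large feedback gains. The weight $D_o$ can be used to penalize control effort without affecting Theorem 2.

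## VI. Conclusion

For linear plants with continuous actuation and exact sporadic measurements, every $\mathcal L_2$ gain above the causal optimum is certified by a finite system of LMIs. It is achieved by a plant-order controller in which only the reset gain is scheduled. The memoryless case convexifies and strictly extends the design of [1], and some plants need a memory of $n-1$ intervals. Two questions are left open: an exact test for the architecture (3) itself, and the sharp rate at which $\gamma_{N,m}$ approaches $\gamma^\star$.

## Appendix

### A. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* (a) For the stated disturbance, (8) gives $\frac d{dt}x^\top\Pi(T-t)x+w_{\epsilon,\gamma}\ge0$. Integrate and use $\Pi(0)=0$.

(b) Differentiating the Riccati equation gives
$$\ddot\Pi=\operatorname{He}\big(\dot\Pi(A+BK_\Pi+\gamma^{-2}WW^\top\Pi)\big).$$
Hence $\dot\Pi$ stays congruent to
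$$\dot\Pi(0)=\epsilon I+C_o^\top(I-D_oR^{-1}D_o^\top)C_o\succ0,$$
and $\Pi$ is strictly increasing. If it is bounded above, it is global and converges. Its limit is a positive definite equilibrium.

(c) Use $u=K_{\bar P}x$ against the disturbance in (a). By (8), $\int_0^Tw_{\epsilon,\gamma}\le x(0)^\top\bar Px(0)$. Now apply (a). ∎

*Proof of Theorem 1.* Take an attainable $\gamma_0<\gamma_1$. Squaring (4) and using Young's inequality gives $\epsilon,c>0$ such that the controllers of Definition 1 satisfy $\int_0^\infty w\le c|x(0)|^2$, where $w=w_{\epsilon,\gamma_1}$. Since $w\ge0$ wherever $d=0$, it follows that
$$\int_0^Tw\le c|x(0)|^2\qquad\text{whenever }d=0\text{ after }T. \tag{23}$$

The disturbance may be generated by linear state feedback on any bounded interval. Indeed, $u$ is fixed on each transmission interval by earlier samples, so the closed loop can be solved uniquely one interval at a time. The resulting $d$ is square integrable, and it reproduces the same trajectory when applied in open loop.

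Let $\Pi$ be as in Lemma 1 for $(\epsilon,\gamma_1)$. Lemma 1(a) and (23) give $\Pi\preceq cI$. By Lemma 1(b), $\Pi$ increases to some $P\succ0$ with $\mathcal R_{\epsilon,\gamma_1}(P)=0$.

Now take a silent pair on $[0,t]$ and the controller for its sequence. By (4) with $x(0)=0$ and $d=0$, this controller responds to zero measurements with zero input. By induction over the transmissions, the silent pair is therefore a closed-loop trajectory with $u=0$ on $[0,t]$.

Continue it on $[t,t+T]$ with the disturbance of Lemma 1(a), shifted in time, and with $d=0$ afterwards. Then (23) yields
$$\int_0^tw(x,0,d)+x(t)^\top\Pi(T)x(t)\le c|x(0)|^2 .$$
Letting $T\to\infty$ proves (9). ∎

### B. Proof of Theorem 4

**Necessity.** If $\gamma^\star<\infty$, then (10) is feasible with $Y\succ0$, so $(A,B)$ is stabilizable. If (D) failed, $e^{At}v$ would be silent on every $[0,t]$ with $d=0$. By (9) it would be square integrable, which is impossible for nonzero $v\in E_\alpha$ with $\alpha\ge0$.

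**Sufficiency, Step 1.** We show that if $Ce^{At_k}x_0=0$ along an admissible sequence, then $e^{At}x_0\to0$. Otherwise the Jordan form gives $\alpha\ge0$, an integer $r\ge0$ and a nonzero $v\in E_\alpha$ such that
$$e^{At}x_0=t^re^{\alpha t}\big(\Phi(t)v+o(1)\big).$$
Here $\Phi(t)$ is the restriction of $e^{(A-\alpha I)t}$ to $E_\alpha$, which is a bounded group. Thus $C\Phi(t_k)v\to0$.

By a diagonal argument, there are $k_i\to\infty$ such that $\Phi(t_{k_i})v\to v_*\ne0$ and $t_{k_i+l}-t_{k_i}\to\sigma_l$ for each $l\ge0$. The sequence $(\sigma_l)$ is admissible, and $C\Phi(\sigma_l)v_*=0$ for all $l$. This contradicts (D).

**Step 2.** Let $|x_0|=1$ and $(h_l)\in[T_1,T_2]^{\mathbb N}$. Put $\sigma_0=0$ and $\sigma_l=h_1+\dots+h_l$. Either some $Ce^{A\sigma_l}x_0$ is nonzero, or Step 1 applies. In both cases there are $k\ge1$ and $\rho>0$ with
$$|e^{A\sigma_k}x_0|<\tfrac12+\rho\sum_{l=0}^k|Ce^{A\sigma_l}x_0| .$$
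This condition is open on a compact product space. Hence one $\rho$ and one bound $k\le\bar k$ serve for all $x_0$ and all $(h_l)$.

Consider a silent pair on $[0,t]$ and a transmission $t_j$ with $t_{j+\bar k}<t$. At the next $\bar k$ transmissions, the output of the free response from $x(t_j)$ is the negative of the output of the forced response. So, for some $1\le k\le\bar k$ and a constant $c_1$ independent of the pair,
$$|x(t_{j+k})|\le\tfrac12|x(t_j)|+c_1\|d\|_{[t_j,t_{j+k}]}.$$
Iterating from $t_1$ splits $[0,t]$ into pieces of length at most $\bar kT_2$. Square and sum these inequalities, and bound $x$ on each piece by its initial value and the disturbance on that piece. This gives a constant $c_2$ such that all silent pairs satisfy
$$|x(t)|^2+\int_0^t|x|^2\le c_2\Big(|x(0)|^2+\int_0^t|d|^2\Big). \tag{24}$$

**Step 3.** Choose $\bar K$ with $A+B\bar K$ Hurwitz, and $P\succ0$ with
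$$\operatorname{He}\big(P(A+B\bar K)\big)+(C_o+D_o\bar K)^\top(C_o+D_o\bar K)+I+\bar K^\top\bar K\prec0 .$$
By (8), $\mathcal R_{1,\gamma_1}(P)\preceq0$ for large $\gamma_1$. By (24), inequality (9) holds with $\epsilon=1$ for large $\gamma_1$ and $c$. Theorem 2 now gives $\gamma^\star<\infty$.

**Part (a).** Suppose (D) fails, and let $f(t)=C\Phi(t)v$. This is a vector trigonometric polynomial, and it is nonzero by detectability. Let $\omega$ be its largest frequency. Since $f(t_k)=0$, Wirtinger's inequality on each interval gives
$$\int_{t_1}^{t_k}|f|^2\le(T_2/\pi)^2\int_{t_1}^{t_k}|\dot f|^2 .$$
Divide by $t_k$ and let $k\to\infty$. The mean of $|f|^2$ is positive, and the mean of $|\dot f|^2$ is at most $\omega^2$ times as large. Hence $\omega T_2\ge\pi$.

**Part (b).** By detectability, a real eigenvalue gives an output without zeros. For a complex eigenvalue, $Cz\neq0$, and the outputs in question are $e^{\alpha t}\operatorname{Re}(\chi e^{\mathrm i\omega t}Cz)$ with $\chi\in\mathbb C\setminus\{0\}$. They can vanish only if $Cz$ is a complex multiple of a real vector. In that case the zeros form an arithmetic progression with step $\pi/\omega$, which contains $0$ for a suitable $\chi$. Such a progression contains an admissible sequence exactly when $[T_1,T_2]$ contains a multiple of $\pi/\omega$. ∎

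### C. Proof of Theorem 5

For a polynomial $p$ of degree at most $n-1$, let $[p]_t=(p(t),p'(t),\dots,p^{(n-1)}(t))$. Then
$$C[p]_t=p(t),\qquad e^{Ah}[p]_t=e^{\alpha h}[p]_{t+h}.$$

**Part (a).** Put $N=n-2$, and fix a controller and a final index $f$. For $k\le f$, let $\Lambda_k$ be the matrix that maps $x(t_k)$ to $x(t_f)$ when $d=0$ and $\zeta=0$ just before the jump at $t_k$. Then $\Lambda_f=I$, and $\Lambda_k$ depends only on $t_{k-N},\dots,t_f$. If $Cx=0$, the controller stays at rest until $t_{k+1}$, so
$$\Lambda_kx=\Lambda_{k+1}e^{Ah_{k+1}}x. \tag{25}$$
Define
$$p_k(t)=\prod_{l=0}^N(t-t_{k-l}),\qquad\mu_k=\big|\Lambda_k[p_k]_{t_k}\big| .$$
The last entry of $[p_f]_{t_f}$ is $(n-1)!$, so $\mu_f\ge1$.

We choose the times backward so that $\mu_k\ge\mu_{k+1}$, starting from any $t_{f-N},\dots,t_f$ with admissible gaps. Suppose $t_{k+1-N},\dots,t_f$ have been chosen. They determine the affine function
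$$g(\sigma)=\Lambda_{k+1}\Big[(\cdot-\sigma)\prod_{l=0}^{N-1}(\cdot-t_{k-l})\Big]_{t_{k+1}},$$
and $\mu_{k+1}=|g(t_{k+1})|$. Since $p_k(t_k)=0$, equation (25) gives $\mu_k=e^{\alpha h_{k+1}}|g(t_{k-N})|$.

The time $t_{k-N}$ is still free, and may be either of $\sigma_i=t_{k+1-N}-T_i$, $i=1,2$. We have $0<t_{k+1}-\sigma_i\le(n-1)T_2$ and $\sigma_1-\sigma_2=T_2-T_1$. Linear extrapolation therefore gives
$$|g(t_{k+1})|\le\frac{2(n-1)T_2}{T_2-T_1}\max_i|g(\sigma_i)|\le e^{\alpha T_1}\max_i|g(\sigma_i)| .$$
Taking the maximizing $\sigma_i$ yields $\mu_k\ge\mu_{k+1}$.

The vectors $[p_k]_{t_k}$ are bounded in terms of $n$ and $T_2$ alone. So $|\Lambda_k|$ is bounded below by a positive constant, however large $f-k$ is. After a shift in time, the chosen times are part of an admissible sequence. This rules out uniform exponential stability.

**Part (b).** Choose $K$ with $F=A+BK$ Hurwitz. For $d=0$, we have $\dot\xi=A\xi$ between jumps, so $\xi(t)=e^{\alpha t}[p]_t$ for some polynomial $p$.

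Let $\pi_k$ be the polynomial of degree $n-1$ that equals $1$ at $t_k$ and vanishes at $t_{k-1},\dots,t_{k-n+1}$. The gain $L(\mathbf h_k)=[\pi_k]_{t_k}$ is a continuous function of the last $n-1$ intervals, and $CL(\mathbf h_k)=1$. With this gain, the jump replaces $p$ by $p-p(t_k)\pi_k$. The new polynomial vanishes at $t_k$ and has unchanged values at the preceding $n-1$ times. After $n$ consecutive jumps it has $n$ zeros, so it is zero.

Thus every product of $n$ consecutive matrices $(I-L(\mathbf h_k)C)e^{Ah_k}$ vanishes. Put $L_q=L(\Delta q)$. By uniform continuity, for large $m$ the corresponding products have norm at most $1/2$. Hence $\xi$ decays uniformly exponentially. So does $x$, because $\dot x=Fx-BK\xi$. ∎
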